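\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{pb}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{AoI}^{\mathrm{opt}}}
\newcommand{\rel}{\mathrm{AoI}^{\mathrm{rel}}}
\allowdisplaybreaks
\begin{document}

\title{Data Freshness over Hidden Markov Channels: The Worst-Case Relaxation Gap Is Linear in the Number of Hidden States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station collects updates from $N$ power constrained sensors and can serve $M$ of them per slot. The channels are independent, irreducible finite-state Markov chains with known statistics. Channel estimates reveal only part of the state, so acknowledgements also carry channel information. We prove that a myopic Max-Weight policy meets all constraints and keeps the average \emph{Age of Information} within a factor $64S+32$ of the relaxed lower bound, and hence of the optimum. Here $S$ is at most the number of hidden states of a channel. The guarantee is uniform in $N$, $M$, the power budgets and the mixing times. The linear order is tight: for all $N>M$ and integers $S\geq2$, the worst-case ratio of the optimum to the relaxed bound is at least $(1-M/N)^2S/8$. Without hidden state, the worst-case ratio over all $N$ is $1+2M^Me^{-M}/M!$, up to a term exponentially small in $M$. We also show that the randomly truncated policy, stated in earlier work to be asymptotically optimal for i.i.d.\ channels with packet loss, can lose a factor $N/(8M)$ as $N\to\infty$ with $M/N$ fixed.
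\end{abstract}

\section{Introduction}
Monitoring and control over wireless networks need fresh data from many sensors that share little bandwidth and have little energy. A scheduler saves both resources by transmitting when a channel is good. However, fading is correlated in time and channel estimates are noisy. Each transmission then both delivers an update and measures the channel. A sensor that is refused a slot loses the measurement too, and this affects its later decisions.

Freshness is commonly measured by the Age of Information (AoI) \cite{kaul}. For memoryless channels, Max-Weight scheduling has a known approximation guarantee \cite{kadota}. Tang, Wang, Ciblat and Song \cite{tang} studied power budgets and imperfect estimates over i.i.d.\ channels. As in Whittle's approach \cite{whittle}, they relax the bandwidth limit to a time average. They then truncate the relaxed solution at random. Perfectly observed Markov channels are treated similarly in \cite{jsac}. For fully observed restless bandits and weakly coupled decision processes, the gap to the relaxed bound is $\mathcal{O}(1/\sqrt N)$ \cite{ftva,zhang}, or $\mathcal{O}(1/N)$ under further conditions \cite{hong}, with constants that depend on mixing or synchronization times. Individual budgets are considered in \cite{zamir}. For hidden two-state channels, there are structural results for one link \cite{yao} and index policies for networks \cite{wang}. For throughput over positively correlated two-state channels, a constant-factor approximation is given in \cite{guha}. We know of no published approximation guarantee for network AoI over general hidden Markov channels.

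In this paper we give such a guarantee for independent, irreducible finite-state channels, and determine how loose the relaxed bound can be. Both are governed by an effective number $S$ of hidden states. A Max-Weight policy that only runs a channel filter is within $64S+32$ of the relaxed bound (Theorem~\ref{th:main}). In particular, one constant covers all Gilbert--Elliott channels, whatever their coherence times and estimation noise. In the worst case, no policy does better than order $S$ against this bound (Theorem~\ref{th:lower}). For $S=1$ we find the worst-case ratio almost exactly (Theorem~\ref{th:one}). Lastly, we give a counterexample to \cite[Theorem~3]{tang} (Theorem~\ref{th:trunc}).

The policy combines quadratic age weights \cite{kadota} with virtual power queues \cite{neely}. The main new step is Lemma~\ref{lem:key}, which compares the policy with a relaxed scheduler that has received different acknowledgements. The comparison uses the posterior probability that the other scheduler transmits, in the spirit of Thompson sampling \cite{thompson}.

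Section II describes the model. Section III presents the policy and proves its guarantee. Section IV treats tightness and random truncation, and Section V concludes.

\emph{Notations:} We write $a^+=\max\{a,0\}$ and $a\wedge b=\min\{a,b\}$. The indicator of an event is $\one\{\cdot\}$, and $\mathrm{Poi}(a)$ is a Poisson variable with mean $a$.

\section{System Model}
\subsection{Network Model}
A base station (BS) serves $N$ sensors in slots $t=1,2,\dots$. Let $u_n(t)=1$ if sensor $n$ is scheduled in slot $t$, and $u_n(t)=0$ otherwise.

The channel of sensor $n$ has a state $(q_n(t),h_n(t))$ in a finite set. The \emph{estimate} $q_n(t)$ is seen at the start of the slot, while $h_n(t)$ is \emph{hidden}. The \emph{outcome} $s_n(t)\in\{0,1\}$ tells whether a packet sent in slot $t$ would be decoded. The BS learns it at the end of the slot if and only if $u_n(t)=1$. Given the past, the triple
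\[
\zeta_n(t)=(s_n(t),q_n(t+1),h_n(t+1))
\]
has a known law $K_n(\cdot\,|\,q_n(t),h_n(t))$. Each state chain is irreducible, possibly periodic, and starts in its stationary law. The channels are mutually independent and are unaffected by scheduling. A transmission costs power $\omega_n(q_n(t))\geq0$, abbreviated $\omega_n(t)$.

The \emph{effective number of hidden states} is
\begin{equation}
S=\max_{n,q}\sum_{\zeta}\max_hK_n(\zeta\,|\,q,h).\label{eq:S}
\end{equation}
The logarithm of the sum is the maximal leakage \cite{issa} from $h$ to $\zeta$. Clearly $S$ is at most the number of hidden values, and $S=1$ exactly when no kernel depends on $h$.

The models of \cite{tang,jsac} have $S=1$. A two-state fading channel seen through memoryless estimation noise, or not estimated at all, has $S\leq2$.

\subsection{Age of Information}
Let $d_n(t)=u_n(t)s_n(t)$ indicate a delivery. The age starts at $x_n(1)=1$ and evolves as
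\begin{equation}
x_n(t+1)=1+(1-d_n(t))x_n(t).\label{eq:age}
\end{equation}
Since $k^2\leq2(1+\dots+k)$, every sequence of this form satisfies
\begin{equation}
\sum_{t<T}d(t)x(t)^2+x(T)^2\leq2\sum_{t\leq T}x(t).\label{eq:area}
\end{equation}

\subsection{Problem Formulation}
A policy $\pi$ may use all observations made so far and an independent random seed. Its cost is
\[
J(\pi)=\limsup_{T\to\infty}\frac1{NT}\sum_{t\leq T}\sum_n\E[x_n(t)].
\]
\begin{pb}[Hard Bandwidth Constraint]
Given budgets $\mathcal{E}_n>0$, find $\opt=\inf_\pi J(\pi)$ subject to
\begin{subequations}
\begin{align}
&\textstyle\sum_nu_n(t)\leq M,\quad\forall t,\label{eq:band}\\
&\limsup_{T\to\infty}\frac1T\sum_{t\leq T}\E[u_n(t)\omega_n(t)]\leq\mathcal{E}_n,\quad\forall n.\label{eq:power}
\end{align}
\end{subequations}
\end{pb}
\begin{pb}[Relaxed Bandwidth Constraint]
Find $\rel=\inf_\pi J(\pi)$ subject to \eqref{eq:power} and
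\[
\limsup_{T\to\infty}\frac1T\sum_{t\leq T}\sum_n\E[u_n(t)]\leq M.
\]
\end{pb}

We have $\rel\leq\opt$, and we assume $\rel<\infty$. The \emph{relaxation gap} $\Gamma(N,M,S)$ is the supremum of $\opt/\rel$ over all networks with $N$ sensors, bandwidth $M$ and effective number of hidden states at most $S$.

\section{Problem Resolution}
\subsection{Proposed Scheduling Algorithm}
Let $\F_t$ be the observations available when slot $t$ is scheduled. The BS keeps the posterior law $\beta_{n,t}$ of $h_n(t)$ by the usual filter,
\[
\beta_{n,t+1}(h')\propto\sum_{h,s}\beta_{n,t}(h)K_n(s,q_n(t+1),h'\,|\,q_n(t),h),
\]
where $s$ is fixed to the observed outcome if $u_n(t)=1$. This gives the success probability $\sigma_n(t)=\Pr(s_n(t)=1\,|\,\F_t)$. The BS also keeps a power debt, with $Z_n(1)=0$ and
\[
Z_n(t+1)=(Z_n(t)+u_n(t)\omega_n(t)-\mathcal{E}_n)^+.
\]
Put $\lambda_n(t)=Z_n(t)/\sqrt t$ and give sensor $n$ the weight
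\begin{equation}
\sigma_n(t)x_n(t)^2-\lambda_n(t)\omega_n(t).\label{eq:weight}
\end{equation}
Among the sensors with positive weight, policy $\hat\pi$ schedules the $M$ with the largest weights, or all of them if there are fewer. Ties are broken by index. The policy does not need a solution of Problem~2.

\begin{theorem}\label{th:main}
For every network of Section II, $\hat\pi$ satisfies \eqref{eq:band} and \eqref{eq:power}, and
\[
J(\hat\pi)\leq(64S+32)\,\rel.
\]
\end{theorem}

The rest of this section proves the theorem. The subscript $n$ is dropped when a single sensor is discussed.

\subsection{Decoupled Reference Processes}
Between two deliveries, all feedback is negative. A scheduler therefore follows a \emph{plan}, that is, a map $f$ from finite strings of estimates to $\{0,1\}$.

\begin{definition}
A \emph{reference process} is a stationary process $(q(t),h(t),s(t),f_t)_{t\in\mathbb{Z}}$ consisting of a channel and a sequence of plans. With $v(t)=f_t(q(t))$ and $y(t)=v(t)s(t)$, it must satisfy:
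\begin{itemize}
\item[(R1)] Given $(q(\tau),h(\tau),f_\tau)_{\tau\leq t}$ and $(s(\tau))_{\tau<t}$, the law of $\zeta(t)$ is $K(\cdot\,|\,q(t),h(t))$.
\item[(R2)] If $y(\tau)=0$ for $a\leq\tau<t$, then $v(t)=f_a(q(a),\dots,q(t))$.
\end{itemize}
Its age is $z(t)=\inf\{k\geq1:y(t-k)=1\}$. We write $A=\E[z(t)]$ and $b=\E[v(t)]$.
\end{definition}

If $A<\infty$, stationarity gives $\Pr(z=k)=\sum_{j\geq k}\Pr(z=j,y=1)$. Hence $\E[yz]=1$ and $A=\E[yz(z+1)]/2$, so
\begin{equation}
\E[y(t)z(t)^2]=2A-1.\label{eq:palm}
\end{equation}

\begin{lemma}\label{lem:ref}
If $\pi$ is feasible for Problem~2 and $J(\pi)<\infty$, there are independent reference processes for the $N$ channels with
\[
\sum_nA_n\leq NJ(\pi),\quad\sum_nb_n\leq M,\quad\E[v_n(t)\omega_n(t)]\leq\mathcal{E}_n.
\]
\end{lemma}
\begin{IEEEproof}
Fix the seed and the paths of all channels except $n$. Then $\pi$ is a deterministic causal rule for sensor $n$. Let $f_t(q_0,\dots,q_k)$ be its decision in slot $t+k$ when the history before $t$ is the actual one, the next estimates are $q_0,\dots,q_k$, and all outcomes from $t$ on are $0$. Then (R1) and (R2) hold from slot 1 on, with $v=u_n$.

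Shift this process by a uniform time in $\{1,\dots,T\}$ and pad its past arbitrarily. The path space is a countable product of finite sets. So, along a subsequence common to all $n$, the laws converge weakly to stationary laws. Conditions (R1) and (R2) are linear identities between probabilities of cylinder events, and pass to the limit. So do the bandwidth and power bounds.

Each $\Pr(z_n>k)$ is the limit of the time average of $\Pr(x_n(t)>k)$, so Fatou's lemma bounds $\sum_nA_n$. Finally, take the product of the $N$ limit laws.
\end{IEEEproof}

We run $\hat\pi$ on the channels of these reference processes. The plans are used only in the analysis and are never observed. Define
\[
\rho_n(t)=\Pr(v_n(t)=1\,|\,\F_t).
\]
As $\hat\pi$ is deterministic, an atom of $\F_t$ is an intersection of $N$ events, one for each channel. Hence \emph{the reference processes remain independent given $\F_t$}.

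\subsection{Single Sensor Analysis}
The reference may know things about the channel that the BS does not. The next lemma shows that, for its first delivery after a given slot, this knowledge is worth a factor of order $S$ at most.

\begin{lemma}\label{lem:key}
For each $a\geq1$ there are $\F_t$-measurable variables $G_a(t)\geq0$, $t\geq a$, such that
\begin{subequations}
\begin{align}
G_a(a)&\geq1/2,\label{eq:G1}\\
G_a(t)&\leq\Pr(z(t)>t-a\,|\,\F_t),\label{eq:G2}\\
\E[G_a(t+1)\,|\,\F_t]&\geq G_a(t)-D_a(t),\label{eq:G3}
\end{align}
\end{subequations}
where
\[
D_a(t)=\big(2S\rho(t)\sigma(t)\big)\wedge\Pr(y(t)=1,z(t)>t-a\,|\,\F_t).
\]
\end{lemma}
\begin{IEEEproof}
Condition on an atom of $\F_a$. Let $\nu$ be the law of $(h(a),f_a)$, and let $\langle\cdot\rangle$ denote integration over $(h,f)$ with respect to $\nu$. Write $K_h=K(\cdot\,|\,q(a),h)$ and $\bar K=\langle K_h\rangle$, and set
\[
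\ell_h=K_h(\zeta(a))/\bar K(\zeta(a)).
\]
Let $\mathcal{G}$ be generated by $\F_a$, by $(\zeta(t))_{t\geq a}$ and by the other channels. It contains every $\F_t$. By (R1), conditional independence of the sensors and Bayes' rule, the law of $(h(a),f_a)$ given $\mathcal{G}$ has density $\ell_h$ with respect to $\nu$.

For a fixed pair $(h,f)$ define
\begin{align*}
r_t&=f(q(a),\dots,q(t)),\\
I_t&=\textstyle\prod_{a\leq\tau<t}(1-r_\tau s(\tau)),\\
w_t&=\E[(\ell_h\wedge S)I_t\,|\,\F_t],\\
e_t&=\E[(\ell_h\wedge S)I_tr_ts(t)\,|\,\F_t].
\end{align*}
Since $r_t$ is $\F_t$-measurable,
\begin{equation}
\E[w_{t+1}\,|\,\F_t]=w_t-e_t,\qquad e_t\leq Sr_t\sigma(t).\label{eq:we}
\end{equation}
For $f=f_a$, (R2) gives $I_t=\one\{z(t)>t-a\}$ and $I_tr_t=I_tv(t)$. Bounding $\ell_h\wedge S$ by the density $\ell_h$ therefore yields
\begin{align}
\langle w_t\rangle&\leq\Pr(z(t)>t-a\,|\,\F_t),\qquad\langle w_tr_t\rangle\leq\rho(t),\nonumber\\
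\langle e_t\rangle&\leq\Pr(y(t)=1,z(t)>t-a\,|\,\F_t).\label{eq:three}
\end{align}
Moreover, $\langle\E[\ell_h]\rangle=1$, and by \eqref{eq:S},
\[
\langle\E[\ell_h^2]\rangle=\sum_{\zeta:\bar K(\zeta)>0}\frac{\langle K_h(\zeta)^2\rangle}{\bar K(\zeta)}\leq\sum_\zeta\max_hK_h(\zeta)\leq S.
\]
As $\ell\wedge S\geq\ell-\ell^2/(4S)$, it follows that $\langle w_a\rangle\geq3/4$.

Now let $\phi(w)=\int_0^w(2\xi\wedge1)\,d\xi$ and $G_a(t)=\langle\phi(w_t)\rangle$. The function $\phi$ is convex and increasing, with $\phi(3/4)=1/2$ and $\phi(w)\leq w$. This proves \eqref{eq:G1} and \eqref{eq:G2}. Convexity also gives
\[
\E[\phi(w_{t+1})\,|\,\F_t]\geq\phi(w_t-e_t)\geq\phi(w_t)-(2w_t\wedge1)e_t.
\]
By \eqref{eq:we} and \eqref{eq:three}, $\langle2w_te_t\rangle\leq2S\rho(t)\sigma(t)$. Together with the bound on $\langle e_t\rangle$, this proves \eqref{eq:G3}.
\end{IEEEproof}

We next sum over all starting slots $a$. Put $X=\sum_{t\leq T}\E[x(t)]$, which is finite because $x(t)\leq t$. A process written without an argument is evaluated at $t$.

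\begin{lemma}\label{lem:sum}
For every $c>0$ and all $\F_t$-measurable $\theta(t)\in(0,1]$,
\begin{align}
\frac X2\leq{}&2cX+2cS\sum_{t\leq T}\E[\theta\rho\sigma x^2]\nonumber\\
&+\frac1{4c}\Big(2AT+\sum_{t\leq T}\E[yz^2(\theta^{-1}-1)]\Big).\label{eq:single}
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $m(t)=x(t)\wedge z(t)$. This is an age process of the form \eqref{eq:age}, with delivery indicator $y+d(1-y)$. Let $\mathcal{A}_t=\{t-x(t)+1,\dots,t\}$ and
\[
V(t)=\sum_{a\in\mathcal{A}_t}x(a)G_a(t).
\]
Note that $x(a)\leq x(t)$ on $\mathcal{A}_t$.

From $t$ to $t+1$, a new term of size at least $x(t+1)/2$ enters the sum. If $d(t)=1$, all old terms leave it. Since $d(t)$ is $\F_{t+1}$-measurable, \eqref{eq:G2} bounds the expected value of the departing terms by $\E[xd(1-y)m]$. Thus \eqref{eq:G3} gives
\begin{align}
\E[V(t+1)-V(t)]\geq{}&\tfrac12\E[x(t+1)]-\E[xd(1-y)m]\nonumber\\
&-\E\Big[x\sum_{a\in\mathcal{A}_t}D_a(t)\Big].\label{eq:drift}
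\end{align}

For an integer-valued variable $Y\geq0$, $p\geq0$ and any real $k_0>0$,
\[
\sum_{k\geq1}\big(p\wedge\Pr(Y\geq k)\big)\leq k_0p+\E(Y-k_0)^+\leq k_0p+\frac{\E[Y^2]}{4k_0}.
\]
Apply this given $\F_t$, with $Y=ym$, $p=2S\rho\sigma$ and $k_0=c\theta x$. We obtain
\[
x\sum_{a\in\mathcal{A}_t}D_a(t)\leq2cS\theta\rho\sigma x^2+\frac{\E[ym^2\,|\,\F_t]}{4c\theta}.
\]
The inequality $xm\leq cx^2+m^2/(4c)$ and \eqref{eq:G2} give
\begin{align*}
xd(1-y)m&\leq cdx^2+d(1-y)m^2/(4c),\\
\E[V(T)]&\leq c\E[x(T)^2]+\E[m(T)^2]/(4c).
\end{align*}
Sum \eqref{eq:drift} over $t<T$ and use $V(1)\geq1/2$. Bound $ym^2/\theta$ by $ym^2+yz^2(\theta^{-1}-1)$. Applying \eqref{eq:area} to $x$ and to $m$, with $\E[m]\leq A$, proves \eqref{eq:single}.
\end{IEEEproof}

\subsection{Multiple Sensor Analysis}
\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Constraint \eqref{eq:band} holds by construction. Let $\bar\omega$ bound all $\omega_n(q)$ and all $\mathcal{E}_n$, and put $\epsilon=\min_n\mathcal{E}_n/\bar\omega$.

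\emph{Step 1: power debts.} We have $Z(t+1)^2\leq Z(t)^2+2Z(t)(u\omega-\mathcal{E})+\bar\omega^2$. Divide by $2\sqrt t$ and sum by parts to get
\begin{equation}
\sum_{t\leq T}\lambda_n(u_n\omega_n-\mathcal{E}_n)\geq\frac{Z_n(T+1)^2}{2\sqrt T}-\bar\omega^2\sqrt T.\label{eq:debt}
\end{equation}

\emph{Step 2: a fractional schedule.} Fix $L\geq0$. If $L=0$, set $\chi_n=\epsilon$. Otherwise set $\chi_n=\epsilon+(1-\epsilon)\min\{1,L/\lambda_n\}$, with $L/0=\infty$. In both cases $\lambda_n\chi_n=(\lambda_n\wedge L)+\epsilon(\lambda_n-L)^+$. Define
\[
\Lambda_n=\frac1M\sum_{j\neq n}\rho_j,\qquad\theta_n=\frac{\chi_n}{1+\Lambda_n}.
\]
Since $\epsilon\omega_n\leq\mathcal{E}_n$,
\begin{equation}
\lambda_n(\theta_n\rho_n\omega_n-\mathcal{E}_n)\leq(\lambda_n\wedge L)(\rho_n\omega_n-\mathcal{E}_n).\label{eq:cap}
\end{equation}
Since $M(1+\Lambda_n)\geq\sum_j\rho_j$, the numbers $\theta_n\rho_n\in[0,1]$ sum to at most $M$. Policy $\hat\pi$ maximizes the total weight \eqref{eq:weight} over all such vectors. Hence
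\begin{equation}
\sum_n\theta_n\rho_n\sigma_nx_n^2\leq\sum_n\big[u_n\sigma_nx_n^2+\lambda_n(\theta_n\rho_n-u_n)\omega_n\big].\label{eq:mw}
\end{equation}

\emph{Step 3: the power terms cancel.} Let $g(t)$ be the conditional expectation of $v_n(t)\omega_n(t)$ given the whole path of channel $n$. The variable $\lambda_n(t)$ is $\F_t$-measurable, and so is a function of the channels. The right side of \eqref{eq:cap} therefore has expectation $\E[(\lambda_n\wedge L)(g(t)-\mathcal{E}_n)]$.

The process $g$ is bounded and stationary, with mean at most $\mathcal{E}_n$. It is ergodic because the channel is irreducible. Its average over $B$ slots is thus within $\delta_B$ of its mean in $L^1$, where $\delta_B\to0$. Also, $\lambda_n\wedge L$ changes by at most $\bar\omega/\sqrt t+L/t$ in slot $t$.

Cutting time into blocks of $B$ slots shows that the limit superior of the time average of this expectation is at most $L\delta_B$. As $B$ is arbitrary, it is at most $0$. Write $X_\Sigma=\sum_nX_n$. Since $\E[u\sigma x^2]=\E[dx^2]$, equations \eqref{eq:area} and \eqref{eq:debt}--\eqref{eq:mw} give
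\begin{equation}
\sum_n\sum_{t\leq T}\E[\theta_n\rho_n\sigma_nx_n^2]\leq2X_\Sigma+o(T).\label{eq:cmp}
\end{equation}

\emph{Step 4: contention.} For $j\neq n$, conditional and then unconditional independence give
\[
\E[y_nz_n^2\rho_j]=\E[y_nz_n^2v_j]=(2A_n-1)b_j.
\]
So $\E[y_nz_n^2\Lambda_n]\leq2A_n$. Also $\theta_n^{-1}-1\leq\Lambda_n+(N/\epsilon)\one\{\chi_n<1\}$. Sum \eqref{eq:single} over $n$, insert \eqref{eq:cmp}, and take $c=1/(16S+8)$. This yields
\begin{align}
X_\Sigma\leq{}&(64S+32)T\sum_nA_n+o(T)\nonumber\\
&+\frac N{c\epsilon}\sum_n\sum_{t\leq T}\E[y_nz_n^2\one\{\chi_n<1\}].\label{eq:final}
\end{align}

\emph{Step 5: conclusion.} Take $L=0$ first. Then \eqref{eq:final} and \eqref{eq:palm} show that $X_\Sigma=\mathcal{O}(T)$. Only positive weights are scheduled, so $\lambda u\omega\leq u\sigma x^2$. Hence \eqref{eq:debt} gives
\[
\frac{\E[Z_n(T+1)^2]}{2\sqrt T}+\mathcal{E}_n\sum_{t\leq T}\E[\lambda_n]\leq2X_\Sigma+\bar\omega^2\sqrt T=\mathcal{O}(T).
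\]
Thus $\E[Z_n(T+1)]=\mathcal{O}(T^{3/4})$. As $\sum_{t\leq T}u_n\omega_n\leq T\mathcal{E}_n+Z_n(T+1)$, constraint \eqref{eq:power} holds.

The same estimate bounds the time average of $\Pr(\lambda_n>L)$ by $C/L$, with $C$ independent of $L$ and $T$. For $L>0$, $\chi_n<1$ implies $\lambda_n>L$, so
\[
\E[yz^2\one\{\chi<1\}]\leq\E[yz^2\one\{z^2>\sqrt L\}]+\sqrt L\Pr(\lambda>L).
\]
Divide \eqref{eq:final} by $NT$, let $T\to\infty$, and then let $L\to\infty$. The last term vanishes because $yz^2$ is integrable. Lemma~\ref{lem:ref}, applied to policies with cost approaching $\rel$, completes the proof.
\end{IEEEproof}

\section{Tightness and Comparisons}
\subsection{Hidden States}
\begin{theorem}\label{th:lower}
Let $N>M\geq1$ and $\alpha=1-M/N$. For every integer $S\geq2$,
\[
\max\Big\{1+\frac\alpha4,\frac{\alpha^2S}8\Big\}\leq\Gamma(N,M,S)\leq64S+32.
\]
\end{theorem}
\begin{IEEEproof}
The upper bound is Theorem~\ref{th:main}. The lower bounds are proved in Appendix~\ref{app:lower}.
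\end{IEEEproof}

Thus the gap is $\Theta(S)$ whenever $N\geq2M$. One hidden bit already keeps it away from $1$, however large $M$ is. The channels in the proof are periodic and depend on $N$ and $M$. The theorem limits guarantees that are uniform over channels, and makes no claim about one fixed channel as $N\to\infty$.

\subsection{No Hidden State}
Let $\gamma_M=M^Me^{-M}/M!$, which is asymptotic to $(2\pi M)^{-1/2}$. The number $1-\gamma_M$ is known from the correlation gap for choosing $M$ items \cite{yan}.

\begin{theorem}\label{th:one}
For every $M\geq1$,
\[
0\leq\sup_N\Gamma(N,M,1)-(1+2\gamma_M)\leq\frac4M\Big(\frac{\sqrt e}2\Big)^M.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:one}.
\end{IEEEproof}

The policy behind this bound differs from $\hat\pi$ and needs a relaxed solution. It simulates that solution, an idea taken from \cite{ftva}, and protects every second simulated delivery.

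\subsection{Random Truncation}
In \cite{tang}, estimates are i.i.d.\ and a packet sent under estimate $q$ is lost with probability $\varepsilon_q$. The truncated policy $\pi_{\mathrm{tr}}$ applies the optimal relaxed rule to the \emph{actual} ages. If more than $M$ sensors request a slot, it serves $M$ of them uniformly at random.

\begin{theorem}\label{th:trunc}
There are arbitrarily small $\mu>0$, each with a fixed two-state channel in the model of \cite{tang}, such that for identical sensors and $M=\mu N$,
\[
\liminf_{N\to\infty}\frac{J(\pi_{\mathrm{tr}})}{\opt}\geq\frac1{8\mu}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:trunc}.
\end{IEEEproof}

This contradicts \cite[Theorem~3]{tang}, whose proof estimates the overload under the law of the relaxed policy. Under $\pi_{\mathrm{tr}}$ that law changes. Refused sensors grow old, request slots on bad channels, and displace packets that would have been decoded. The example needs losses that depend on the estimate, so it does not apply to the lossless model of \cite{jsac}.

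\section{Conclusion}
Over independent, irreducible hidden Markov channels, Max-Weight scheduling with filtered success probabilities is within $\mathcal{O}(S)$ of the optimal AoI under bandwidth and power constraints. No smaller order can be proved against the relaxed bound. The constants in Theorem~\ref{th:lower} are far apart, and we leave open whether an efficient policy can achieve $o(S)$ against the true optimum.

\appendices
\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}
\emph{The channel.} Fix an integer $B\geq1$ and let $W$ be a large perfect square. Asymptotic notation refers to $W\to\infty$. Each channel repeats a frame of $W^{3/2}$ \emph{tracking} slots followed by $W$ \emph{working} slots. The position in the frame is part of $q$, and $h\in\mathbb{Z}_S$.
\begin{itemize}
\item A tracking slot has $\omega=0$. It is \emph{active} independently with probability $M/(2N)$, and $q$ shows whether it is. In an active slot, $s$ is a fair bit and $h$ becomes $h+s$. Otherwise $s=0$ and $h$ is unchanged.
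\item The $i$th working slot has $\omega=1$ and $s=\one\{i\equiv h \bmod S\}$. It leaves $h$ unchanged.
\end{itemize}
The chain is irreducible. The budget is $B$ units per frame.

\emph{Relaxed cost.} Learn $h$ once, and then transmit in every active slot, so that $h$ stays known. In each working period, make $B$ successful transmissions that divide it into nearly equal parts. The average load is $M/2+o(1)$. The expected sum of ages over a frame is
\begin{equation}
\frac{W^2}{2(B+1)}+\mathcal{O}(W^{3/2}).\label{eq:relarea}
\end{equation}

\emph{Blind frames.} Consider a policy feasible for Problem~1. Fix $p>1/S$. Choose $k$ so that a sum of $k$ fair bits takes each residue modulo $S$ with probability at most $p$. Call a frame \emph{blind} if the sensor is unscheduled in at least $k$ of its active slots.

Condition on the seed, the other channels and the observations up to the start of the working period. The missed bits have influenced no observation, so they are still fair and independent. In a blind frame, each value of $h$ therefore has probability at most $p$.

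Cut time into windows of $W$ slots. In all but an $o(1)$ fraction of them, all sensors are tracking throughout. With probability $1-o(1)$, such a window contains $(M+1)k$ slots that are active for every sensor. Among any $M+1$ sensors, one then misses at least $k$ of these slots. So at most $M$ sensors are in frames that are not blind. The expected long-run fraction of blind frames is thus at least $\alpha-o(1)$.

\emph{Cost of blindness.} Let $R$ and $j$ count the transmissions and deliveries in a working period. The sum of ages over it is at least $W^2/(2(j+1))$. The average of $R$ over all frames is at most $B$.

In a blind frame, under the conditioning above, the policy tries a fixed list of $l$ slots until its first success. Hence $\Pr(j\geq1)\leq(lp)\wedge1$, while
\[
\E[R]\geq\sum_{i=0}^{l-1}(1-ip)^+\geq\tfrac12(l\wedge p^{-1}).
\]
Thus $\Pr(j\geq1)\leq2p\,\E[R]$, and a fraction at least $\alpha-2pB-o(1)$ of all frames has $j=0$. Compare with \eqref{eq:relarea}, let $W\to\infty$ and then $p\to1/S$. We get
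\[
\Gamma(N,M,S)\geq(B+1)(\alpha-2B/S).
\]
The choice $B=\lfloor\alpha S/4\rfloor$ gives $\alpha^2S/8$. If this $B$ is zero, the bound follows from $\Gamma\geq1$.

For the other bound take $B=1$. Let $F$ be the event that no working transmission is made or the first one fails. Then
\[
\frac1{j+1}\geq\frac{3-j+\one\{j=0\}}4\geq\frac{3-R+\one\{F\}}4.
\]
In a blind frame, $\Pr(F)\geq1-p$. In the same limit, the average of $1/(j+1)$ is therefore at least $1/2+\alpha/8$. Comparison with \eqref{eq:relarea} gives $1+\alpha/4$.

\section{Proof of Theorem~\ref{th:one}}\label{app:one}
\emph{The policy.} Take the reference processes of Lemma~\ref{lem:ref}. When $S=1$, the BS can generate their components $(q,s,v)$ itself. It samples a past given $q(1)$, and samples each $v(t)$ from its conditional law given the history. When $s(t)$ is not observed, it samples a substitute given $q(t)$ and $q(t+1)$. By (R1), the generated processes have the reference laws. They are independent of each other and of the randomness used below.

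Give each sensor an independent fair bit, and flip it after every slot with $y=1$. A request $v=1$ is \emph{protected} if the bit is $1$. Serve protected requests first, choosing $M$ uniformly if there are more than $M$. Give the remaining bandwidth to the other requests in order of index, with sensors indexed so that $(2A_n-1)/b_n$ is nonincreasing. Since $u_n\leq v_n$, the policy is feasible.

\emph{Runs of refusals.} Fix $n$ and $t$. Let $\tau_0>\tau_1>\cdots$ be the reference deliveries before $t$, and count those before slot 1 as served. Then
\[
x(t)\leq z(t)+\sum_{k\geq1}(\tau_{k-1}-\tau_k)\one\{\tau_0,\dots,\tau_{k-1}\text{ refused}\}.
\]
By the Palm inversion formula \cite{baccelli}, $\E[\tau_{k-1}-\tau_k]=\E[y(0)UU']$, where $U$ is the gap between deliveries following slot $0$ and $U'$ is the $k$th gap preceding it. Given $y(0)=1$, all gaps have the same law. Cauchy--Schwarz and \eqref{eq:palm} bound this expectation by $2A_n-1$.

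Condition on the reference process and the bit of sensor $n$. The number $P$ of protected requests from other sensors has the same law in every slot, and $\E[2^P]\leq e^{M/2}$. Given all requests, a protected one is refused with probability $\psi=(1-M/(1+P))^+$, independently across slots. By H\"older's inequality, $i$ given protected requests are all refused with probability at most $\E[\psi^i]$. Moreover,
\[
\sum_{i\geq1}\E[\psi^i]=\frac{\E(1+P-M)^+}M\leq\frac{\E[2^{P-M}]}M\leq\frac{(\sqrt e/2)^M}M.
\]
Let $\delta_n$ be the probability that an unprotected request is refused. Of $k$ consecutive reference deliveries, $\lfloor k/2\rfloor$ or $\lceil k/2\rceil$ are protected, according to the fair bit. Summing over $k$ gives
\begin{equation}
\E[x_n(t)]\leq A_n+(2A_n-1)\Big(\frac{\delta_n}2+\frac{2(\sqrt e/2)^M}M\Big).\label{eq:one}
\end{equation}

\emph{Unprotected requests.} Let $R_j$ count all protected requests in a slot, together with the unprotected ones of sensors $1,\dots,j$. Then
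\[
\sum_{n\leq j}b_n\delta_n/2=\E(R_j-M)^+-\E(R_0-M)^+.
\]
Put $B_j=\sum_{n\leq j}b_n\leq M$ and $\varphi(a)=\E(R_0+\mathrm{Poi}(a)-M)^+$, with independent summands. The function $\varphi$ is convex.

A Bernoulli variable is smallest in convex order among nonnegative integer variables with the same mean. This order is preserved by independent sums. Hence $\E(R_j-M)^+\leq\varphi(B_j/2)$ and $\varphi(M/2)\leq\E(\mathrm{Poi}(M)-M)^+=M\gamma_M$. Therefore
\[
\sum_{n\leq j}\frac{b_n\delta_n}2\leq\varphi(B_j/2)-\varphi(0)\leq\frac{B_j}M\varphi(M/2)\leq\gamma_MB_j.
\]
Summation by parts gives $\sum_n(2A_n-1)\delta_n/2\leq\gamma_M\sum_n(2A_n-1)$. With \eqref{eq:one}, this proves the upper bound.

\emph{Lower bound.} Let $N=MW$ and $\omega=0$. Let $q$ advance cyclically through $\mathbb{Z}_W$, with $s=\one\{q=0\}$. Using every successful slot is feasible for Problem~2 and gives age $(W+1)/2$.

The number $Y$ of sensors with a given phase is binomial with parameters $MW$ and $1/W$. Under \eqref{eq:band}, at any time $t>2W$, at least $(Y-M)^+$ of them missed their latest opportunity. Each of these has its age increased by at least $W$. Thus
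\[
\opt\geq\frac{W+1}2+\frac WM\E(Y-M)^+.
\]
As $W\to\infty$, $\E(Y-M)^+\to M\gamma_M$, which gives the ratio $1+2\gamma_M$.

\section{Proof of Theorem~\ref{th:trunc}}\label{app:trunc}
\emph{The channel.} State 1 has probability $\eta$ and no loss. State 2 has success probability $\xi\in(0,\eta]$. Take powers $1$ and $2$ and budget $2$, so that power is no restriction. Put $\tau=1+\lceil\eta^{-1}\ln(1/\eta)\rceil$. Choose a rational $\eta\leq1/4$ so small that $\kappa=\eta^{3/2}\tau<1/100$.

Consider the rule that always transmits in state 1, and transmits in state 2 exactly when $x\geq\tau$. Its transmission rate $\mu$ satisfies $\eta\leq\mu\leq\eta+(1-\eta)^{\tau-1}\leq2\eta$.

Let $H$ be its relative value function for the cost $x+Cu$, averaged over the estimate, with $H(1)=0$. Each $H(x)$ is continuous in $(\xi,C)$ and equals $(x-1)/\eta$ at $\xi=C=0$. For $x\geq\tau$, $H$ is affine and increasing. A transmission with success probability $\sigma$ has advantage $\sigma H(x+1)-C$.

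Take $C=\xi(\tau-\frac12)/\eta$ with $\xi$ small and rational. The rule then satisfies the Bellman equation with a strict preference in every state. It is therefore the unique stationary optimum of the relaxed problem when $M/N=\mu$, which is rational. Since $\rel\leq1/\eta$, Theorem~\ref{th:one} gives $\opt\leq(1+o(1))/\eta$ as $N\to\infty$.

\emph{One slot.} Run $\pi_{\mathrm{tr}}$. Let $Y$ be the number of sensors with age at least $\tau$, all of which request the slot. Outcomes are independent and equal $1$ with probability at most $2\eta$. So, given the ages, any $i$ specified sensors all deliver with probability at most $(2\eta M/Y)^i$. If $Y\geq\sqrt\eta N$, the number $D$ of deliveries therefore satisfies
\begin{equation}
\E[e^D]\leq\Big(1+(e-1)\frac{2\eta M}Y\Big)^N\leq e^{8\eta^{3/2}N}.\label{eq:mgf}
\end{equation}

\emph{Congestion persists.} Cut time into blocks of $\tau$ slots. Call a block \emph{congested} if it has at most $N/4$ deliveries. After a congested block, $Y\geq N/2$ as long as the next block has had at most $N/4$ deliveries. Apply \eqref{eq:mgf} until that count is exceeded, and use Markov's inequality. The next block fails to be congested with probability at most $e^{(8\kappa-1/4)N}$.

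\emph{Congestion is reached.} From any state, a fixed set of $\lceil\sqrt\eta N\rceil$ sensors has outcome $0$ throughout two blocks with probability at least
\[
(1-2\eta)^{2\tau\lceil\sqrt\eta N\rceil}\geq e^{-16\kappa N},
\]
for large $N$. Conditional on this event, $Y\geq\sqrt\eta N$ throughout the second block, and \eqref{eq:mgf} still holds. That block is then congested with probability at least $1/2$.

Let $p_i$ be the probability that block $i$ is not congested. The two estimates give
\[
p_{i+2}\leq\big(1-\tfrac12e^{-16\kappa N}\big)p_i+2e^{(8\kappa-1/4)N}.
\]
Hence $\limsup_ip_i\leq4e^{(24\kappa-1/4)N}$, which tends to $0$ with $N$. In the long run, $Y\geq N/2$ with probability $1-o(1)$, so each sensor delivers at rate at most $4\eta\mu+o(1)$.

By \eqref{eq:area} and convexity, a delivery rate of at most $r$ forces an average age of at least $1/(2r)$. Thus $J(\pi_{\mathrm{tr}})\geq(1-o(1))/(8\eta\mu)$, and the theorem follows.

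\begin{thebibliography}{99}
\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{kadota} I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~26, no.~6, 2018.
\bibitem{tang} H. Tang, J. Wang, P. Ciblat, and J. Song, ``Optimizing data freshness in time-varying wireless networks with imperfect channel state,'' arXiv:1910.02353, 2019.
\bibitem{whittle} P. Whittle, ``Restless bandits: Activity allocation in a changing world,'' \emph{J. Appl. Probab.}, vol.~25A, 1988.
\bibitem{jsac} H. Tang, J. Wang, L. Song, and J. Song, ``Minimizing age of information with power constraints: Multi-user opportunistic scheduling in multi-state time-varying channels,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~38, no.~5, 2020.
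\bibitem{ftva} Y. Hong, Q. Xie, Y. Chen, and W. Wang, ``Restless bandits with average reward: Breaking the uniform global attractor assumption,'' in \emph{Proc. NeurIPS}, 2023.
\bibitem{zhang} X. Zhang, Y. Hong, and W. Wang, ``Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs,'' arXiv:2502.06072, 2025.
\bibitem{hong} Y. Hong, X. Zhang, Q. Xie, Y. Chen, and W. Wang, ``Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs,'' arXiv:2609.38132, 2026.
\bibitem{zamir} N. Zamir and I-H. Hou, ``Restless bandits with individual penalty constraints: Near-optimal indices and deep reinforcement learning,'' arXiv:2604.04101, 2026.
\bibitem{yao} G. Yao, A. M. Bedewy, and N. B. Shroff, ``Age-optimal low-power status update over time-correlated fading channel,'' arXiv:2012.02958, 2020.
\bibitem{wang} X. Wang, S. Gan, Y. Huang, X. Zhao, C. Xu, and X. Chen, ``Partially observable restless bandits for age-optimal scheduling over Markov channels,'' arXiv:2605.21016, 2026.
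\bibitem{guha} S. Guha, K. Munagala, and P. Shi, ``Approximation algorithms for restless bandit problems,'' \emph{J. ACM}, vol.~58, no.~1, 2010.
\bibitem{neely} M. J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
\bibitem{thompson} W. R. Thompson, ``On the likelihood that one unknown probability exceeds another in view of the evidence of two samples,'' \emph{Biometrika}, vol.~25, 1933.
\bibitem{issa} I. Issa, A. B. Wagner, and S. Kamath, ``An operational approach to information leakage,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~3, 2020.
\bibitem{yan} Q. Yan, ``Mechanism design via correlation gap,'' in \emph{Proc. ACM-SIAM SODA}, 2011.
\bibitem{baccelli} F. Baccelli and P. Br\'emaud, \emph{Elements of Queueing Theory}, 2nd ed. Springer, 2003, ch.~1.
\end{thebibliography}
\end{document}
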